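\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{{\cal X}}
\newcommand{\G}{{\cal G}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Nonparametric Estimation for Stationary Sources with Redundancy Vanishing Uniformly in the Training and Block Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a sequential estimate of a stationary source on a general alphabet. Suppose that it reads $m$ past examples and then encodes the next $n$. If the source has a finite Kullback-Leibler rate with respect to a reference measure, the redundancy per letter tends to zero as $m+n\to\infty$, with probability one and in mean. The universality proved by Ryabko, Suzuki and D\k{e}bowski is the case $m=0$, whereas here $n$ may stay equal to one. Neither ergodicity nor a condition on histograms is needed. The estimate can be chosen so that its total code length exceeds that of any prescribed estimate by at most an arbitrarily small constant, on every sequence. For an arbitrary stationary source, we also find the exact limit of its error in total variation.
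\end{abstract}

\section{Introduction}

A learner who does not know the law $\mu$ of the data has to replace it by an estimate $\nu$. The cost of the replacement on $n$ examples is the logarithm of their likelihood ratio, which in data compression is called the redundancy. The estimate is universal for a class of sources if
\begin{equation}\label{old}
\frac1n\log\frac{d\mu^n}{d\nu^n}(X_0,\cdots,X_{n-1})\to0
\end{equation}
with probability one and in mean for each source in the class.

Ryabko obtained (\ref{old}) for stationary ergodic sources on a finite alphabet \cite{ryabko88}, and later, by mixing histograms, for sources with densities \cite{ryabko09}. Suzuki \cite[Theorem 1]{suzuki} replaced the Lebesgue measure by a general reference measure $\eta$. Both assumed that the histograms approximate the source well enough. D\k{e}bowski \cite{debowski} showed that this assumption holds automatically for generating partitions and a finite product reference, provided that the rate
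$$D(\mu\|\eta):=\lim_{n\to\infty}\frac1nD(\mu^n\|\eta^n)$$
is finite. Here $D(\cdot\|\cdot)$ is the Kullback-Leibler information.

These results leave two issues open.
\begin{enumerate}
\item Statement (\ref{old}) averages over the whole record. It allows the estimate to be poor for infinitely many sample sizes, and so says nothing about a short block encoded after a long training period.
\item The source must have a density of finite divergence rate with respect to a reference fixed beforehand.
\end{enumerate}

\begin{example}\rm\label{ex1}
Let the $X_t$ be independent. Each equals an unknown real number $c$ with probability $1/2$, and is otherwise drawn from an unknown density, whose entropy may be infinite. A $\sigma$-finite measure has only countably many atoms, so no such measure dominates all these sources.
\end{example}

To treat the first issue, write $X_s^t=(X_s,\cdots,X_t)$ and let
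\begin{equation}\label{R}
R_{m,n}:=\log\frac{d\mu^{m+n}}{d\nu^{m+n}}(X_{-m}^{n-1})-\log\frac{d\mu^{m}}{d\nu^{m}}(X_{-m}^{-1})
\qquad(m\ge0,\ n\ge1),
\end{equation}
where the last term is zero for $m=0$. This is the redundancy on a block of $n$ letters after training on the preceding $m$. Our main result (Theorem \ref{main}) gives one $\nu$ such that
\begin{equation}\label{new}
\sup_{m+n\ge N}\frac{|R_{m,n}|}{n}\to0\qquad(N\to\infty)
\end{equation}
with probability one for every stationary source of finite divergence rate. Moreover, for any prescribed sequential estimate $\rho$, such as the histogram mixture, we can arrange that $\nu^n\ge(1-\epsilon)\rho^n$ for all $n$. Every redundancy bound known for $\rho$ then holds for $\nu$ up to a small additive constant.

For the second issue, Theorem \ref{general} determines the limiting error in total variation for every stationary source. When this limit is zero, as it is for all the sources in Example \ref{ex1} under one choice of reference, the redundancy on a single letter still tends to zero.

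Section II outlines the method. Sections III and IV recall what is known for finite and continuous sources. Section V contains the construction and the proofs. Section VI gives applications, together with counterexamples that show the role of the hypotheses. Section VII treats on-line prediction, and Section VIII lists remaining questions.

\section{The Idea: Betting Against Oscillation}

Take a binary source, and regard $q_n=\nu(1|X_{-n}^{-1})$ as the price of a ticket that pays one unit if $X_0=1$. If $q_n$ keeps oscillating as more of the past is read, a gambler who buys low and sells high makes an unbounded profit, whatever $X_0$ turns out to be. This is Doob's upcrossing strategy.

All these trades concern the same letter, while a sequential estimate plays against a new letter at each step. However, the $n$th trade is a function of $X_{-n}^{-1}$. We may apply the same function to $X_1^n$ and bet on $X_{n+1}$, and by stationarity the expected profit is unchanged. It therefore suffices to choose prices at which the shifted gambler cannot become rich. This can be done for countably many gamblers at once. One of them simply follows the reference, and his failure to become rich is the inequality $\nu^n\ge(1-\epsilon)\eta^n$. Others bet on histogram bins and force the limit of the prices to be correct.

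Several ingredients are borrowed. Choosing prices that neutralize continuous betting strategies goes back to Levin \cite{levin}, and is the defensive forecasting of Vovk, Takemura and Shafer \cite{vts}. Garrabrant et al.\ \cite{garrabrant} use traders who buy low and sell high to make prices of logical sentences converge. Shifting the terms of a cumulative loss by stationarity is how averaged estimates are analyzed in \cite{gpv,mya,debowski}. Our step is to shift the trades themselves, and to design them so that they control densities and their logarithms.

\section{Finite Sources}

We first fix notation for the whole paper. The alphabet $\X$ is a standard Borel space, for instance a finite set or $\mathbb R$. Let $\{A_i\}_{i\ge0}$ be any refining sequence of finite partitions that generates its $\sigma$-field. A source is a stationary process $\{X_t\}_{t\in\mathbb Z}$ with law $\mu$ and $n$-dimensional marginals $\mu^n$, and $T$ is the shift. Logarithms are natural, and $\|\alpha-\beta\|:=\sup_B|\alpha(B)-\beta(B)|$.

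A \emph{predictor} $\nu$ is a family of probability kernels $\nu(\cdot|w)$, $w\in\X^n$, $n\ge0$. It determines consistent measures $\nu^n$ on $\X^n$. We write
$$\nu_n:=\nu(\cdot|X_{-n}^{-1}),\qquad P_n:=\mu(X_0\in\cdot|X_{-n}^{-1}),\qquad P:=\mu(X_0\in\cdot|X_{-\infty}^{-1}),$$
and
$$L_n:=\log\frac{dP_n}{d\nu_n}(X_0).$$
Precisely, $e^{L_n}$ is the density of $\mu^{n+1}$ with respect to $\mu^n(dw)\nu(dx|w)$, set to $+\infty$ on the singular part and evaluated at $X_{-n}^0$. If all $L_n$ are finite with probability one, then $\mu^n\ll\nu^n$ for all $n$, and the chain rule gives
\begin{equation}\label{chain}
R_{m,n}=\sum_{t=0}^{n-1}L_{m+t}\circ T^t .
\end{equation}

The propositions in this section and the next are quoted only for comparison.

\begin{proposition}[Ryabko \cite{ryabko88}, Ornstein \cite{ornstein}, Bailey \cite{bailey}]\rm\label{finite}
Consider the stationary ergodic sources on a finite alphabet with at least two letters.
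\begin{enumerate}
\item Some predictor satisfies (\ref{old}) for all of them.
\item Some predictor satisfies $\|P-\nu_n\|\to0$ with probability one for all of them.
\item No predictor satisfies $\|P_n-\nu_n\|\circ T^n\to0$ with probability one for all of them.
\end{enumerate}
\end{proposition}

The third statement explains why (\ref{R}) fixes the beginning of the encoded block. If the beginning of the training data were fixed instead, (\ref{new}) would be unattainable.

The first two statements come from different methods. Morvai, Yakowitz and Algoet \cite{mya} derive $E|L_n|\to0$ from a universal code. They point out that the schemes of \cite{ornstein,myg} give $L_n\to0$ pointwise but perhaps not in mean, and that these schemes need enormous amounts of data.

Note that (\ref{new}) is strictly stronger than (\ref{old}). Replacing the forecasts of a universal binary predictor by $(1/3,2/3)$ at the lengths $2^j$ adds at most $O(\log n)$ to its code length, but destroys (\ref{new}) for a fair coin.

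\section{Continuous Sources}

Let $\eta_*$ be a probability measure on $\X$ and $\eta^n=\eta_*^{\otimes n}$. Let $s_i(x)$ be the bin of $A_i$ containing $x$, and let $Q_i$ be a universal measure on the bins of $A_i$ that have positive $\eta_*$-measure. For positive weights $\alpha_i$ with sum one, the histogram mixture $\rho$ is given by
$$\frac{d\rho^n}{d\eta^n}(x_1^n)=\sum_{i}\alpha_i\frac{Q_i^n(s_i(x_1),\cdots,s_i(x_n))}{\eta_*(s_i(x_1))\cdots\eta_*(s_i(x_n))}.$$
Let $\mu_i$ agree with $\mu$ on products of bins of $A_i$ and be proportional to $\eta$ inside them. Suzuki's hypothesis for the universality of $\rho$ is
\begin{equation}\label{suz}
\lim_{i\to\infty}D(\mu_i\|\eta)=D(\mu\|\eta).
\end{equation}
It has to be read with a finite right side, as Example \ref{infinite} will show.

\begin{proposition}[D\k{e}bowski \cite{debowski}]\rm\label{deb}
Let $A_0=\{\X\}$, and let $\mu$ be stationary ergodic with $D(\mu\|\eta)<\infty$. Then (\ref{suz}) holds and $\rho$ satisfies (\ref{old}). The averages $\bar\rho_n=\frac1{n+1}\sum_{i=0}^n\rho_i$ of the forecasts $\rho_i=\rho(\cdot|X_{-i}^{-1})$ satisfy $ED(P\|\bar\rho_n)\to0$.
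\end{proposition}

This is the closest earlier result known to us. Theorem 7 of \cite{debowski} also asserts that $\|P-\bar\rho_n\|\to0$ with probability one. The argument given for it (equation (66) of the arXiv version) moves a limit inside an expectation without showing that the limit exists, and so establishes convergence in mean. Among other related results, the estimates of \cite{algoet,myg} converge to $P$ with probability one in the weak topology, and \cite{bgv} proves consistency in divergence for independent data.

\section{Nonparametric Estimation for General Sources}

From now on the reference $\eta$ is an arbitrary predictor, and $0<\epsilon<1$.

\subsection{The estimate}

For a word $w\in\X^n$ and $k\le n$, put
$$\lambda_k(\cdot|w):=\frac1{k+1}\sum_{i=0}^k\eta(\cdot|\mbox{the last $i$ letters of }w).$$
This measure depends only on the last $k$ letters. By Lemma \ref{kernel} in the Appendix, $\lambda_k(\cdot|w)$ and $\eta(\cdot|w)$ have jointly measurable densities $a_k(w,x)$ and $b(w,x)$ with respect to $\lambda_n(\cdot|w)$. We take them with values in $[0,n+1]$.

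By induction on $n$ we shall define a price $q(w,x)\in(0,\infty]$ such that
$$\pi(dx|w):=q(w,x)\lambda_n(dx|w)$$
has total mass $Z(w)\le1$. The estimate is then
\begin{equation}\label{nu}
\nu(\cdot|w):=\pi(\cdot|w)+(1-Z(w))\lambda_0 .
\end{equation}
The price at level $k$ is $y_k(w,x):=q(w,x)/a_k(w,x)\in(0,\infty]$. Thus
\begin{equation}\label{level}
\pi=y_k\lambda_k\ \mbox{ on }\{a_k>0\},\qquad y_k=\infty\ \mbox{ on the $\lambda_k$-null set }\{a_k=0\}.
\end{equation}

There are countably many gamblers, with initial capitals $\omega_j>0$ such that $\sum_j\omega_j=1$ and $\omega_0=1-\epsilon$. At length $n$, gambler $j$ announces a \emph{stake} $\phi_j(w,x,s)$. This is a measurable function, continuous and nonincreasing in the proposed price $s\in(0,\infty]$, with
\begin{equation}\label{stake}
-1\le\phi_j(w,x,s)\le C_{j,n}/s
\end{equation}
for some constant $C_{j,n}$. His capital evolves by
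\begin{equation}\label{capital}
K_j(wx):=K_j(w)\{1+\phi_j(w,x,q(w,x))-\bar\phi_j(w)\},\qquad
\bar\phi_j(w):=\int\phi_j(w,z,q(w,z))\,\pi(dz|w).
\end{equation}
Each gambler has a starting length $n_0$, before which his stake is zero. Gamblers $0$ and $1$ start at length zero, with
$$\phi_0=\frac{b(w,x)}{s},\qquad \phi_1=\frac1{2s}.$$

Every other gambler has a level $k\le n_0$, and his stake is expressed through $y=s/a_k(w,x)$. Some of them keep a state, specified by an initial value and an update map $\Gamma$. The \emph{new state} at $(w,x)$ is $\Gamma(\mbox{old state},y_k(w,x))$. The \emph{old state} at $(w,x)$ is the initial value if $n=n_0$. If $n>n_0$, it is the new state at $(w',x)$, where $w'$ is $w$ with its \emph{oldest} letter removed. This rule carries out the shift described in Section II. Stakes use only old states.

For each $k$ there is one gambler of the following kind.
\begin{itemize}
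\item \emph{Floor.} The state $g$ starts at $1$, $\Gamma(g,y)=\min\{g,y\}$, and $\phi=\frac12(g/y-1)^+$.
\end{itemize}

The rest are given by tests. A \emph{test} of size $r\in\{1,2,\cdots\}$ is a measurable function $U(w,x,y)$, continuous and nonincreasing in $y\in(0,\infty]$, such that $|U|\le r$, and $U\le0$ for $y\ge r+1$. Its stake is
\begin{equation}\label{teststake}
\phi=\theta\Big(U+\frac\delta2|U|\Big),\qquad \delta:=\frac1{4r^2},\quad\theta:=\frac{\delta}{16r}.
\end{equation}
At each level $k$ we use the following tests.
\begin{itemize}
\item \emph{Ceiling}, with $r=1$. The state $\gamma$ starts at $1$, $\Gamma(\gamma,y)=\min\{\gamma,y^{-1/2}\}$, and $U=\Gamma(\gamma,y)-\gamma$.
\item \emph{Tracker}, for each $r$. The state $h\in[0,r]$ starts at $0$, and
$$\Gamma(h,y)=\min\{r,\ {\rm median}(y-1/r,\ h,\ y+1/r)\},\qquad U=h-\Gamma(h,y).$$
\item \emph{Bin tests}, for each $r$, each $i$ and each product $B$ of $i+1$ bins of $A_i$. These are $U=-1_B$ and $U=1_B\,(1-y/r)^+$, where $1_B$ is evaluated at the last $i$ letters of $w$ followed by $x$.
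\end{itemize}
The floor and the ceiling of level $k$ start at $n_0=k$. The trackers and bin tests receive distinct starting lengths, with $n_0\ge k$ and, for bin tests, $n_0\ge i$. Only finitely many gamblers are therefore active at each length. Since $a_k\le n+1$, all the stakes satisfy (\ref{stake}).

\begin{lemma}\rm\label{price}
Measurable prices $q$ with $Z\le1$ can be chosen so that $K_j(w)\ge0$ and $\sum_jK_j(w)=1$ for every word $w$.
\end{lemma}

Proof. Suppose that $q$ has been defined for lengths less than $n$. This determines the capitals and the stakes at length $n$. Assume inductively that these capitals are nonnegative with sum one, and that $K_1>0$. Fix $w\in\X^n$ and put
$$F(x,s):=\sum_jK_j(w)\phi_j(w,x,s).$$
This finite sum is continuous and strictly decreasing in $s\in(0,\infty]$, and
$$K_1(w)/(2s)-1\le F(x,s)\le C/s$$
for a constant $C$. For $c>0$, the equation $F(x,s)=c$ thus has a unique root $q_c(x)\in(0,C/c]$, which is continuous and decreasing in $c$. Let $q_0(x):=\lim_{c\downarrow0}q_c(x)\in(0,\infty]$. By continuity, $F(x,q_0(x))=0$, even if $q_0(x)=\infty$.

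Set
$$c^*:=\inf\Big\{c>0:\int q_c\,d\lambda_n\le1\Big\},\qquad q(w,\cdot):=q_{c^*}.$$
The infimum may be taken over the rationals, and $\{q_c>s\}=\{F(\cdot,s)>c\}$, so $q$ is jointly measurable. If $c^*>0$, bounded convergence gives $Z(w)=1$. If $c^*=0$, monotone convergence gives $Z(w)\le1$. In both cases, for every $x$,
$$\sum_jK_j(wx)=1+c^*-c^*Z(w)=1.$$

It remains to check the signs of the factors in (\ref{capital}). Since $0<q<\infty$ holds $\lambda_n$-a.e., the factors of gamblers $0$ and $1$ are $b/q\ge0$ and $\frac12+\frac1{2q}>0$. For a floor, $\phi\ge0$, and (\ref{level}) gives $\bar\phi=\frac12\int(g-y_k)^+d\lambda_k\le\frac12$. For a test, $|\phi|\le2\theta r\le\frac18$. Hence all factors are nonnegative. \done

\subsection{The results}

Let $\nu$ be given by (\ref{nu}) with these prices. It does not depend on the source. Recall that $\eta_k=\eta(\cdot|X_{-k}^{-1})$, and put $D(\mu^0\|\eta^0):=0$.

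\begin{theorem}\rm\label{main}
For all $n$,
\begin{equation}\label{dom}
\nu^n\ge(1-\epsilon)\eta^n .
\end{equation}
Suppose that $\mu$ is stationary and that, for some $k\ge0$,
\begin{equation}\label{fin}
D(\mu^k\|\eta^k)+ED(P\|\eta_k)<\infty .
\end{equation}
Then $\mu^n\ll\nu^n$ for all $n$, and the following hold.
\begin{enumerate}
\item $E\sup_{m\ge0}|L_m|<\infty$.
\item $R_{m,n}/n\to0$ as $m+n\to\infty$, with probability one and in $L^1$. In particular, (\ref{old}) holds and $D(\mu\|\nu)=0$.
\item $D(P\|\nu_m)\to0$ with probability one and in mean.
\end{enumerate}
\end{theorem}

For a product or Markov reference, (\ref{fin}) follows from $D(\mu\|\eta)<\infty$; see Example \ref{markov}. The next theorem needs no such hypothesis. Let $\sigma$ be the mass of the part of $P$ that is singular with respect to $\Lambda:=\sum_{n\ge0}2^{-n}\eta_n$. It is a function of the past.

\begin{theorem}\rm\label{general}
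For every stationary source,
$$\|P-\nu_m\|\to\sigma$$
with probability one. If $\sigma=0$ with probability one, then, with probability one, $L_m\to0$ and
\begin{equation}\label{clip}
\frac1n\sum_{t=0}^{n-1}\min\{1,|L_{m+t}|\circ T^t\}\to0\qquad(m+n\to\infty).
\end{equation}
\end{theorem}

\begin{remark}\rm
If some predictor $\rho$ has properties 1) and 3) on a class of sources, then (\ref{fin}) holds on that class with $\eta=\rho$. Theorem \ref{main} therefore applies to every class on which its conclusions are attainable.
\end{remark}

\subsection{Convergence of the prices}

Fix a stationary source and a level $k$. Let $\Omega$ be the space of pairs $(\xi,x)$, where $\xi$ is an infinite past and $x$ is a letter. Let $w_n$ consist of the last $n$ letters of $\xi$, and let $\G_n$ be the $\sigma$-field generated by $(w_n,x)$. On $\Omega$ we use the two probability measures
$$\PP(d\xi,dx):=\mu(d\xi)P(dx|\xi),\qquad M_k(d\xi,dx):=\mu(d\xi)\lambda_k(dx|w_k).$$
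Let $p_k(\xi,\cdot)$ be a jointly measurable density of the absolutely continuous part of $P$ with respect to $\lambda_k$. Then $p_kM_k$ is the absolutely continuous part of $\PP$ with respect to $M_k$.

For $n\ge k$, put $Y_n:=y_k(w_n,x)$. By (\ref{level}), $\int Y_n\,dM_k\le1$. We write $g_n,\gamma_n,h_n$ for the new states at $(w_n,x)$, and use the index $n_0-1$ for the initial values. Since $w_n'=w_{n-1}$, the old states at $(w_n,x)$ are $g_{n-1},\gamma_{n-1},h_{n-1}$.

\begin{lemma}\rm\label{test}
For a test of level $k$ with initial capital $\omega$, let $u_n:=U(w_n,x,Y_n)$ and $C:=\theta^{-1}\log(1/\omega)$. Then, for all $N\ge n_0$,
\begin{equation}\label{key}
\sum_{n=n_0}^N\int u_n\,d\PP\le\sum_{n=n_0}^N\int(u_n+\delta|u_n|)Y_n\,dM_k+C .
\end{equation}
\end{lemma}

Proof. Fix $w$, and let $u(x)$ and $\phi(x)$ be the test and its stake at the chosen price. We have
$$|\phi-\bar\phi|\le\tfrac14,\qquad \bar\phi^2\le\int\phi^2d\pi,\qquad 2\phi^2\le8\theta^2r|u|=\theta\delta|u|/2 .$$
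Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
\begin{align*}
\log(1+\phi(x)-\bar\phi)
&\ge\phi(x)-2\phi(x)^2-\int(\phi+2\phi^2)\,d\pi\\
&\ge\theta u(x)-\theta\int(u+\delta|u|)\,d\pi\\
&\ge\theta u(x)-\theta\int(u+\delta|u|)\,y_k\,d\lambda_k .
\end{align*}
The last step uses (\ref{level}) and the fact that $u+\delta|u|\le0$ where $y_k=\infty$.

Put $(w,x)=(X_1^n,X_{n+1})$ and sum over $n_0\le n\le N$. The left sides add up to at most $\log(1/\omega)$, because the capital never exceeds one. The terms on the right are bounded, so we may take expectations. By stationarity, $(X_1^n,X_{n+1})$ has the law of $(w_n,x)$ under $\PP$, and (\ref{key}) follows. \done

\begin{lemma}\rm\label{conv}
$Y_n\to p_k$ holds $M_k$-a.e.
\end{lemma}

Proof. We first show that the limit exists. For the tracker of size $r$, we have $u_n=h_{n-1}-h_n$. If $u_n>0$, then $Y_n=h_n-1/r\le r$, so
$$(u_n+\delta|u_n|)Y_n\le u_nh_n-|u_n|/r+\delta r|u_n| .$$
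If $u_n<0$, then $Y_n\ge h_n+1/r$, so
$$(u_n+\delta|u_n|)Y_n\le-(1-\delta)|u_n|(h_n+1/r)\le u_nh_n-|u_n|/r+2\delta r|u_n| .$$
Now $2\delta r=1/(2r)$ and $u_nh_n\le(h_{n-1}^2-h_n^2)/2$. In all cases, therefore,
$$(u_n+\delta|u_n|)Y_n\le\frac{h_{n-1}^2-h_n^2}{2}-\frac{|u_n|}{2r}\qquad M_k\mbox{-a.e.}$$
The first terms on the right add up to $-h_N^2/2\le0$. The left side of (\ref{key}) equals $-\int h_N\,d\PP\ge-r$. Hence
\begin{equation}\label{var}
\int\sum_{n\ge n_0}|h_n-h_{n-1}|\,dM_k\le2r(r+C),
\end{equation}
and $h_n$ converges $M_k$-a.e. By the definition of the tracker, $|h_n-\min\{Y_n,r\}|\le1/r$. The upper and lower limits of $\min\{Y_n,r\}$ thus differ by at most $2/r$. As $r$ is arbitrary, $Y_n$ converges $M_k$-a.e.\ to some $Y\in[0,\infty]$. Fatou's lemma gives $\int Y\,dM_k\le1$.

We next identify $Y$. Regard a product $B$ of bins as a subset of $\Omega$. Apply (\ref{key}) to $U=-1_B$, divide by $N$, and use Fatou's lemma. This gives
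$$(1-\delta)\int_BY\,dM_k\le\PP(B).$$
For $U=1_B(1-y/r)^+$, use $\PP\ge p_kM_k$. Since $0\le u_n\le1$ and $u_nY_n\le r$, dominated convergence gives
$$\int_B(1-Y/r)^+p_k\,dM_k\le(1+\delta)\int_BY\,dM_k .$$
Letting $r\to\infty$ in both inequalities, we obtain
$$\int_Bp_k\,dM_k\le\int_BY\,dM_k\le\PP(B).$$
The finite disjoint unions of the sets $B$ form a generating algebra. By the monotone class theorem, $p_kM_k\le YM_k\le\PP$ as measures. Since $\PP=p_kM_k$ outside an $M_k$-null set, $Y=p_k$ holds $M_k$-a.e. \done

To pass to logarithms we need to keep the prices away from both zero and infinity.

\begin{lemma}\rm\label{maximal}
There is a constant $C_k$, independent of the source, such that
$$\int\sup_{n\ge k}\log^+\frac1{Y_n}\,d\PP\le C_k,\qquad\int\sup_{n\ge k}\sqrt{Y_n}\,dM_k\le C_k .$$
\end{lemma}

Proof. Consider the floor, with initial capital $\omega$, and denote its old and new states by $g^-$ and $g$. At the chosen price,
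$$1+2\phi=g^-/g,\qquad 2\bar\phi=\int(g^--g)\,d\lambda_k\le1 .$$
Hence
$$\log(1+\phi-\bar\phi)\ge\log(1+\phi)+\log(1-\bar\phi)\ge\frac12\log\frac{g^-}{g}-\int(g^--g)\,d\lambda_k .$$
The first term on the right is nonnegative and the second is bounded. We may therefore sum, take expectations and shift as in Lemma \ref{test}. Both sums then telescope, and we get
$$\frac12\int\log\frac1{g_N}\,d\PP\le\log\frac1\omega+\int(1-g_N)\,dM_k\le\log\frac1\omega+1 .$$
Since $g_N=\min\{1,Y_k,\cdots,Y_N\}$, the first bound follows by monotone convergence.

For the ceiling, $u_n=\gamma_n-\gamma_{n-1}\le0$ and $\sum_nu_n\ge-1$. If $u_n<0$, then $Y_n=\gamma_n^{-2}$. Thus $|u_n|Y_n\ge1/\gamma_n-1/\gamma_{n-1}$ holds $M_k$-a.e. With $\delta=1/4$, inequality (\ref{key}) gives
$$\frac34\int\Big(\frac1{\gamma_N}-1\Big)dM_k\le1+C .$$
Since $1/\gamma_N=\max\{1,\sqrt{Y_k},\cdots,\sqrt{Y_N}\}$, the second bound follows. \done

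\subsection{Proofs of the theorems}

Proof of Theorem \ref{general}. Fix a past $\xi$. The sets $\{d\lambda_k/d\Lambda>0\}$ increase with $k$, up to null sets, to a set of full $\Lambda$-measure. The measure $p_k\lambda_k$ is the restriction to the $k$th of these sets of the $\Lambda$-absolutely continuous part of $P$. Hence
\begin{equation}\label{mass}
\int p_k\,d\lambda_k\uparrow1-\sigma\qquad(k\to\infty).
\end{equation}
Since $\nu_n\ll\Lambda$, we have $\|P-\nu_n\|\ge\sigma$. On the other hand, $P\ge p_k\lambda_k$ and $\nu_n\ge Y_n\lambda_k$. By Lemma \ref{conv} and dominated convergence, for almost every $\xi$,
$$1-\|P-\nu_n\|\ge\int\min\{p_k,Y_n\}\,d\lambda_k\to\int p_k\,d\lambda_k .$$
With (\ref{mass}), this proves the first assertion. The same integral is a lower bound on $Z_n:=Z(w_n)$, so $\liminf_nZ_n\ge1-\sigma$.

Now suppose that $\sigma=0$ with probability one, so that $Z_n\to1$. Fix $k$, and for $n\ge k$ let $\tilde Y_n$ be the density of the absolutely continuous part of $\nu_n$ with respect to $\lambda_k$. From (\ref{nu}) and $\lambda_0\le(k+1)\lambda_k$,
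\begin{equation}\label{tilde}
Y_n\le\tilde Y_n\le Y_n+(k+1)(1-Z_n).
\end{equation}
Thus $\tilde Y_n\to p_k$ holds $M_k$-a.e. Let $p_{k,n}$ be the density of the absolutely continuous part of $\PP$ with respect to $M_k$ when both are restricted to $\G_n$. Since $\tilde Y_n>0$, the measure $M_k$ is absolutely continuous with respect to $\mu(d\xi)\nu_n(dx)$ on $\G_n$. Comparing the Lebesgue decompositions gives
\begin{equation}\label{ratio}
e^{L_n}=p_{k,n}/\tilde Y_n\qquad M_k\mbox{-a.e.}
\end{equation}
By Lemma \ref{mart} in the Appendix, $p_{k,n}\to p_k$. So $L_n\to0$ holds $M_k$-a.e.\ on $\{p_k>0\}$, and
$$\PP(L_n\to0)\ge\int p_k\,dM_k .$$
The right side tends to one as $k\to\infty$ by (\ref{mass}). Finally, (\ref{clip}) is Lemma \ref{ergodic} in the Appendix applied to $f_n=\min\{1,|L_n|\}$. \done

Proof of Theorem \ref{main}. By Lemma \ref{price},
$$K_0(x_1^n)=(1-\epsilon)\prod_{t=0}^{n-1}\frac{b(x_1^t,x_{t+1})}{q(x_1^t,x_{t+1})}\le1 .$$
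Consider the measure on $\X^n$ generated by the kernels $\lambda_t(\cdot|x_1^t)$, $t<n$. With respect to it, the prices are finite a.e., $\eta^n$ has density $\prod b$, and $\nu^n$ has density at least $\prod q$. This proves (\ref{dom}).

Assume (\ref{fin}). By (\ref{dom}), $D(\mu^k\|\nu^k)<\infty$. The chain rule writes this number as the sum of the nonnegative terms $EL_n$, $n<k$. Since also $EL_n^-\le Ee^{-L_n}\le1$, each $L_n$ with $n<k$ is integrable.

Next, $\eta_k\le(k+1)\lambda_k$. Hence $\sigma=0$, $\PP=p_kM_k$, and
$$\int p_k\log p_k\,dM_k=ED(P\|\lambda_k)\le ED(P\|\eta_k)+\log(k+1)<\infty .$$
For $n\ge k$, (\ref{tilde}) and (\ref{ratio}) give
$$|L_n|\le|\log p_{k,n}|+\log^+\frac1{Y_n}+2\log\sqrt{Y_n+k+1}\qquad\PP\mbox{-a.e.}$$
The supremum over $n$ of the first term is $\PP$-integrable by Lemma \ref{mart}, and that of the second by Lemma \ref{maximal}. For the third we use
\begin{equation}\label{young}
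p\log^+v\le p\log^+p+v\qquad(p,v\ge0),
\end{equation}
which follows from $\log^+(v/p)\le v/p$. Take $p=p_k$ and $v=\sup_n\sqrt{Y_n+k+1}$, and integrate with respect to $M_k$. The right side is integrable by Lemma \ref{maximal}. This proves 1), and with it $\mu^n\ll\nu^n$ and (\ref{chain}).

By Theorem \ref{general}, $L_n\to0$ with probability one. Assertion 2) now follows from (\ref{chain}) and Lemma \ref{ergodic} with $f_n=L_n$.

Finally, for $n\ge k$,
$$0\le D(P\|\nu_n)\le\int\log^+\frac{p_k}{Y_n}\,dP .$$
The integrand tends to zero $\PP$-a.e.\ by Lemma \ref{conv}. It is bounded by $\log^+p_k+\sup_n\log^+(1/Y_n)$, which is $\PP$-integrable and hence $P$-integrable for almost every past. Dominated convergence gives both parts of 3). \done

\section{Examples}

The first four examples show how to choose $\eta$. The last two show what fails when the hypotheses are dropped.

\begin{example}[Product and Markov References]\rm\label{markov}
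Let $\eta$ be Markov of order $k$ with a fixed transition kernel; $k=0$ is the product case. Then
$$D(\mu^n\|\eta^n)=D(\mu^k\|\eta^k)+\sum_{j=k}^{n-1}ED(P_j\|\eta_k).$$
The summands increase to $ED(P\|\eta_k)$, by the continuity of divergence along increasing $\sigma$-fields \cite{gray}. So (\ref{fin}) holds with this $k$ exactly when $D(\mu\|\eta)<\infty$. Theorem \ref{main} thus covers the sources of Suzuki's theorem and of Proposition \ref{deb}, as well as nonergodic ones.
\end{example}

\begin{example}[Keeping a Given Estimate]\rm\label{keep}
Let $\rho$ be any predictor and $\eta_*$ a probability measure on $\X$. Choose $\eta$ with
$$\eta^n=(1-\epsilon)\rho^n+\epsilon\,\eta_*^{\otimes n}.$$
Then $\eta_0\ge\epsilon\eta_*$, so (\ref{fin}) holds with $k=0$ for every stationary source of finite divergence rate with respect to the products of $\eta_*$. At the same time, $\nu^n\ge(1-\epsilon)^2\rho^n$. In particular, the histogram mixture can be given property (\ref{new}) for a total cost of at most $-2\log(1-\epsilon)$.
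\end{example}

\begin{example}[Finite Sources]\rm
In Example \ref{keep}, let $\X$ be finite and $\eta_*$ uniform. Then Theorem \ref{main} applies to every stationary source. Let $\rho$ be a mixture of the Krichevsky-Trofimov estimates \cite{kt} of all orders. The predictor $\nu$ solves Ornstein's problem in Proposition \ref{finite}, and its logarithmic error converges both pointwise and in mean. On Markov sources of each order $l$, it retains the bound
$$D(\mu^n\|\nu^n)\le\frac{|\X|^l(|\X|-1)}2\log n+O(1).$$
\end{example}

\begin{example}[Unknown Atoms]\rm
Let $\X=\mathbb R$ and let $G$ be the standard normal law. Put $\eta_0=G$, and for $n\ge1$ let $\eta(\cdot|x_1^n)$ be the average of $G$ and the point mass at $x_1$. Then $\Lambda$ dominates the Lebesgue measure and has an atom at every past observation.

Suppose there is a countable set $S$, unknown to us, outside which $P$ has a Lebesgue density with probability one. For $c\in S$, Poincar\'e's recurrence theorem gives
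$$E\big[P(\{c\})\,1\{X_{-n}\ne c\mbox{ for all }n\ge1\}\big]=\mu(X_0=c,\ X_{-n}\ne c\mbox{ for all }n\ge1)=0 .$$
Hence $\sigma=0$. One predictor therefore has $\|P-\nu_m\|\to0$ and $L_m\to0$ for all such sources, with no entropy condition. They include Example \ref{ex1} and all stationary sources on countable subsets of $\mathbb R$.
\end{example}

\begin{example}[Infinite Divergence]\rm\label{infinite}
The truncation in (\ref{clip}) cannot be removed, whatever the predictor $\nu$. The argument is of the kind used in \cite{kieffer,gpv}.

For $j\ge1$, cut $[2^{-j},2^{1-j})$ into $N_j=2^{8^j}$ equal intervals. Choose one of them, $\tau_j$, uniformly and independently for each $j$. Let $\mu_\tau$ be i.i.d.\ with density $N_j$ on $\tau_j$ and zero elsewhere, and let $\bar\mu$ be the average of $\mu_\tau$ over $\tau$.

At a sample from $\mu_\tau$, the ratio $d\mu_\tau^n/d\bar\mu^n$ is the product of $N_j$ over the distinct indices $j$ visited. The largest visited index exceeds $\frac12\log_2n$ except with probability at most $e^{-\sqrt n}$. The density of the absolutely continuous part of $\nu^n$ with respect to $\bar\mu^n$ exceeds $n^2$ with $\bar\mu$-probability at most $n^{-2}$. By the Borel-Cantelli lemma and Fubini's theorem, for almost every $\tau$,
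$$\log\frac{d\mu_\tau^n}{d\nu^n}(X_0^{n-1})\ge n^{3/2}\log2-2\log n$$
for all large $n$, with probability one. For the uniform reference on $[0,1)$, these sources have $\sigma=0$, and both sides of (\ref{suz}) are infinite.
\end{example}

\begin{example}[Bounded Densities in Every Dimension]\rm
The condition $\sigma=0$ cannot be replaced by $\mu^n\ll\eta^n$ for all $n$. Let a letter be a sequence $(V^j,W^j,H^j)_{j\ge1}$, where $V^j\in\{0,1\}^j$ and $W^j,H^j\in\{0,1\}$. Let $\eta$ make all bits independent and fair. Given functions $\tau_j:\{0,1\}^j\to\{0,1\}$, let all $V_t^j,W_t^j$ be independent and uniform, and set
$$H_t^j:=W_{t-j}^j+\tau_j(V_{t-j}^j)\pmod 2 .$$
This source is a stationary function of an i.i.d.\ process, so it is ergodic. In a block of length $n$, the components with $j\ge n$ are uniform and independent of the others. Hence $d\mu^n/d\eta^n$ is bounded for each $n$.

Let $B_n$ be the set of letters whose bits $H^j$, $n/2<j\le n$, agree with those of $X_0$. It is determined by $\tau$ and $X_{-n}^{-1}$, and $P_n(B_n)=1$. Now draw all the values of all the $\tau_j$ as independent fair bits. The block $X_{-n}^{-1}$ reveals $\tau_j$ only at the points $V_t^j$ with $-n\le t<-j$. The probability that $V_{-j}^j$ is among them is at most $n2^{-j}$. If this happens for no $j\in(n/2,n]$, the bits defining $B_n$ are conditionally independent and fair. For any predictor $\nu$, therefore,
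$$E\nu_n(B_n)\le2^{-n/2}+\sum_{j>n/2}n2^{-j}\le(2n+1)2^{-n/2}.$$
This bound is summable. For almost every $\tau$, it follows that $\|P_n-\nu_n\|\to1$ with probability one.
\end{example}

\section{On-Line Prediction}

We return to the predictor (\ref{nu}). When the data arrive one at a time, its error at time $n$ is
$$e_n:=\|\mu(X_n\in\cdot|X_0^{n-1})-\nu(\cdot|X_0^{n-1})\|=\|P_n-\nu_n\|\circ T^n .$$
For all measurable $f$ with $|f|\le1$ simultaneously, the predicted and the true conditional means of $f(X_n)$ differ by at most $2e_n$. Theorem 2 of \cite{suzuki} states that, under (\ref{suz}), the expected time average of this difference tends to zero for each $f$. No finiteness of the divergence is needed for the following stronger conclusion.

\begin{theorem}\rm
If $\mu$ is stationary and $\sigma=0$ with probability one, then $Ee_n\to0$, and $\frac1n\sum_{t=0}^{n-1}e_t\to0$ with probability one.
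\end{theorem}

Proof. Let $\Delta_J:=\sup_{j\ge J}\|P-\nu_j\|$. By Theorem \ref{general}, $\Delta_J\downarrow0$ with probability one. Since $P_n$ is the conditional mean of $P$ given $X_{-n}^{-1}$, we have, for $n\ge J$,
$$\|P_n-\nu_n\|\le E[\Delta_J|X_{-n}^{-1}].$$
The right side tends to $\Delta_J$ by martingale convergence. Hence $\|P_n-\nu_n\|\to0$ with probability one. The first assertion follows from bounded convergence and stationarity, and the second from Lemma \ref{ergodic} with $m=0$. \done

\section{Concluding Remarks}

For stationary sources of finite divergence rate, the redundancy per letter can be made to vanish as soon as either the training record or the encoded block is long. This can be achieved at an arbitrarily small constant cost relative to any given estimate.

Our predictor is a modification of the given estimate, and we do not know whether the usual histogram mixture already satisfies (\ref{new}). We have also made no attempt at computational efficiency: a forecast uses the prices of all subwords of the data. Finally, (\ref{var}) and Lemma \ref{maximal} bound the fluctuations of the forecasts uniformly over all sources, but we give no rate in (\ref{new}). Finding such rates for restricted classes is a natural next problem.

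\section*{Appendix: Measure Theory}

The first lemma is a standard result of Doob; see \cite[Ch.~1]{kallenberg}.

\begin{lemma}\rm\label{kernel}
Let $\alpha(\cdot|w)$ and $\beta(\cdot|w)$ be finite kernels into a standard Borel space. There is a jointly measurable $f$ such that, for each $w$, $f(w,\cdot)$ is a density of the absolutely continuous part of $\alpha(\cdot|w)$ with respect to $\beta(\cdot|w)$. The singular parts are carried by the $\beta(\cdot|w)$-null sections of a jointly measurable set.
\end{lemma}

The second is also known; compare Barron \cite{barron}. The martingale and ergodic theorems used below can be found in \cite{durrett}.

\begin{lemma}\rm\label{mart}
Let $\PP$ and $M$ be probability measures on a $\sigma$-field generated by an increasing sequence $\G_n$. Let $p$ be the density of the absolutely continuous part of $\PP$ with respect to $M$, and let $p_n$ be the same density for the restrictions to $\G_n$. Then $p_n\to p$ holds $M$-a.e. If $\PP=pM$ and $\int p\log^+p\,dM<\infty$, then $\sup_n|\log p_n|$ is $\PP$-integrable.
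\end{lemma}

Proof. Let $z=d\PP/d(\PP+M)$, and let $z_n$ be the corresponding density on $\G_n$. Then $z_n\to z$ by martingale convergence. Outside an $M$-null set, $z<1$, $p=z/(1-z)$ and $p_n=z_n/(1-z_n)$. This proves the first claim.

Under the further assumptions, $p_n=E_M[p|\G_n]$, so $\sup_np_n$ is $M$-integrable by Doob's $L\log L$ inequality. By (\ref{young}), $\sup_n\log^+p_n$ is $\PP$-integrable. Splitting according to the first $n$ with $p_n<e^{-t}$ gives $\PP(\inf_np_n<e^{-t})\le e^{-t}$. So $\sup_n\log^+(1/p_n)$ is $\PP$-integrable as well. \done

The last lemma is a two-parameter form of Breiman's ergodic lemma \cite{breiman}.

\begin{lemma}\rm\label{ergodic}
Suppose that $f_n\to0$ with probability one and $E\sup_{n\ge0}|f_n|<\infty$. Then
$$\frac1n\sum_{t=0}^{n-1}|f_{m+t}|\circ T^t\to0\qquad(m+n\to\infty,\ m\ge0,\ n\ge1)$$
with probability one and in $L^1$.
\end{lemma}

Proof. Let $S_J:=\sup_{j\ge J}|f_j|$ and $S_J^*:=\sup_n\frac1n\sum_{t<n}S_J\circ T^t$. By dominated convergence, $ES_J\downarrow0$. The maximal ergodic inequality gives $\mu(S_J^*>a)\le ES_J/a$ for $a>0$, so $S_J^*\downarrow0$ with probability one.

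Let $m+n\ge N>J$. Terms with $m+t<J$ occur only if $m<J$, and in that case $n>N-J$. Hence
$$\frac1n\sum_{t<n}|f_{m+t}|\circ T^t\le\frac1n\sum_{t<n}S_J\circ T^t+\frac1{N-J}\sum_{t<J}S_0\circ T^t .$$
The first term on the right is at most $S_J^*$ and has mean $ES_J$. Letting $N\to\infty$ and then $J\to\infty$ proves both claims. \done

\end{document}
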